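# Causal Bandits with Neural Mechanisms and Unobserved Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper characterizes the minimax regret of causal bandits whose mechanisms are one-hidden-layer ReLU networks and whose soft interventions form a continuum. The learner observes the nodes of the graph but *not* the hidden units. No sign, separation, or rank condition is placed on the weights. Two parameters govern the regret. One is the end-to-end Lipschitz constant $\Lambda$ of the system. The other is the *activation ratio* $\Gamma$, the largest factor by which the optimal intervention makes a single hidden unit more likely to be on, or off, than a random intervention does. There are three results. First, we prove a transfer inequality for ReLU networks, in which ratios of firing probabilities replace the usual density ratio. Second, we give an algorithm with regret $(\Lambda\Gamma)^{1/3}T^{2/3}$, up to a polynomial in the graph size, the width, the scale of the system, and $\log T$. Third, we prove that all three exponents are optimal. We also show that the polynomial $\sqrt T$ guarantee previously stated for this class cannot hold when the hidden units are unobserved.

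## 1 INTRODUCTION

In a causal bandit (Lattimore et al., 2016), a learner repeatedly intervenes on a causal system to maximize the mean of a reward node. The number of joint interventions is exponential in the size of the graph. Efficient learning therefore depends on estimating each mechanism from the inputs seen so far, and then predicting its response to inputs that no experiment has produced.

Yan et al. (2024) formulate this problem for general structural causal models (SCMs) and bound the regret through the eluder dimension of the mechanisms. Their most expressive example is the neural SCM. They analyze it by inserting the hidden units into the graph as additional nodes, which makes every mechanism generalized linear. That argument needs the values of the hidden units, which are not among the observations. Without them, the eluder dimension is exponential in the in-degree (Dong et al., 2021). This leaves open when a neural causal bandit can be learned from its actual observations, and at what rate.

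| Setting | Upper bound | Lower bound |
|---|---|---|
| Hidden units observed (Yan et al., 2024) | $\tilde{\mathcal O}(\bar Kd^{L-1}\sqrt{sT})$ | $\Omega(Kd^{L/2-1}\sqrt T)$ |
| Hidden units unobserved (this paper) | $\mathrm{poly}(N,s,B,\log T)\,(\Lambda\Gamma)^{1/3}T^{2/3}$ | $\tilde\Omega\big((\Lambda\Gamma)^{1/3}T^{2/3}\big)$ |

*Table 1: Regret for neural SCMs with $N$ nodes, in-degree $d$, depth $L$, width $s$, and scale $B$. The constants $K$ and $\bar K$ are products of Lipschitz constants.*

**Contributions.** We answer this question up to polynomial factors, for Gaussian noise and an arbitrary known graph (Theorems 5.3 and 5.4). The main tool is Theorem 5.1. It shows that a small mean squared error of a ReLU network carries over from one smooth distribution to another, even when the two are nearly singular.

**Key observations.**

- **Overlap:** Positivity is needed only for one hidden unit at a time, and only for the optimal intervention. The network may contain dormant units that other interventions activate.
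- **Depth:** The compounding of Lipschitz constants enters through a cube root. This dependence is unavoidable even when all mean rewards lie in an interval of length two.
- **Horizon:** The optimal exponent is $2/3$, because the experiments that reveal a hidden unit can be far from optimal.
- **Intervention granularity:** The intervention enters each network as a noiseless continuous input. A heavy-tailed perturbation controls all scales of this input at a logarithmic cost.

**Relevant literature.** Soft interventions have been studied for linear SCMs (Varici et al., 2023; Yan and Tajer, 2024), for kernel mechanisms (Sussex et al., 2023), and for classes of bounded eluder dimension (Yan et al., 2024). For bandits with a single network, Dong et al. (2021) show that one ReLU can hide the optimum for exponentially many rounds. Our lower bounds use their device. Neural tangent kernel bounds have exponents that approach one as the dimension grows (Kassraie and Krause, 2022). Xu et al. (2024) obtain $\sqrt T$ regret for sums of separated unit-norm neurons whose input the learner chooses directly. The exponent $2/3$ is classical for a one-dimensional continuum of arms (Kleinberg, 2004).

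Kalavasis et al. (2024) prove transfer inequalities beyond bounded density ratios for low-degree polynomials, and they point to the absence of such an inequality for ReLU networks. Dong and Ma (2023) rule out uniform recovery from polynomially many samples at infinite width. Milli et al. (2019) and Chen et al. (2021) read neurons off adjacent linear pieces along a line, and the latter also cluster nearby neurons. We use both ideas. Chen et al. approximate a cluster by a smaller network, which incurs an additive error. We instead decompose it exactly into wedges, which gives a linear inequality with no dependence on the weights. Our confidence sets follow optimistic maximum likelihood (Liu et al., 2022), and we compare models through the noise distribution, as Kakade et al. (2020) do.

**Notations.** We write $y_+=\max\{y,0\}$ and use $\wedge$ for the minimum of numbers or of measures. We set $I=[-1,1]$, and $U_J$ is the uniform law on an interval $J$. The squared Hellinger distance is $H^2=\int(\sqrt p-\sqrt q)^2$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. The letters $c$ and $C$ denote positive absolute constants. Outside Appendix A, $\lesssim$ hides a factor $(2NsB\log 2T)^C$. It never hides $\Lambda$ or $\Gamma$.

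## 2 MODEL AND OBJECTIVE

### 2.1 Causal Graph with Neural SCM

A *network with $k$ units* is a function $\ell+\sum_{j=1}^kc_j(u_j)_+$, where $\ell$ and the *units* $u_j$ are affine. Consider a known directed acyclic graph on $[N]$. Under an intervention $\mathbf a\in\mathcal A=I^N$,

$$X_i=f_i(Z_i)+\epsilon_i,\qquad Z_i=(X_{\mathrm{Pa}(i)},a_i),\qquad f_i=\sigma\circ h_i .$$

Here $h_i$ is an **unknown** network with at most $s$ units $u_{ij}$, and the $\epsilon_i$ are independent standard Gaussians. The output activation is $\sigma(y)=\max\{y,\alpha y\}$ for a known $\alpha\in(0,1]$. The case $\alpha=1$ is the usual architecture. The case $\alpha<1$ contains the leaky ReLU mechanisms of Yan et al. (2024).

### 2.2 Problem Statement

In round $t$ the learner chooses $\mathbf a(t)$ and observes $\mathbf X(t)$. Let $\mu_{\mathbf a}=\mathbb E_{\mathbf a}[X_N]$. The regret against a comparator $\mathbf a^\circ$ is

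$$R_{\mathbf a^\circ}(T)=\sum_{t=1}^T\big(\mu_{\mathbf a^\circ}-\mu_{\mathbf a(t)}\big).$$

We write $R(T)$ when the comparator is an optimal intervention $\mathbf a^*$. Let $\mathcal M$ be the class of models satisfying the following assumptions, with $B,\Lambda\ge1$.

**Assumption 2.1 (Scale).** All coefficients of the networks, and $1/\alpha$, are at most $B$ in absolute value. Moreover, $\mathbb E_{\mathbf a}\exp(|X_i|/B)\le2$ for all $i$ and $\mathbf a$.

**Assumption 2.2 (Sensitivity).** Each $X_i$ is a $\Lambda$-Lipschitz function of $(\mathbf a,\boldsymbol\epsilon)$.

If the mechanisms are $K$-Lipschitz, Assumption 2.2 holds with $\Lambda=(1+K\sqrt{d+1})^{L+1}$.

## 3 PRELIMINARIES

Let $\mathbb P_{\rm u}$ be the law of $(\mathbf a,\mathbf X)$ when $\mathbf a$ is uniform on $\mathcal A$.

**Definition 3.1 (Activation ratio).** For a model $M$ and an intervention $\mathbf a$, let

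$$\Gamma_M(\mathbf a)=\max_{i,j}\max_{\pm}\frac{\mathbb P_{\mathbf a}(\pm u_{ij}(Z_i)>0)}{\mathbb P_{\rm u}(\pm u_{ij}(Z_i)>0)},\qquad \text{with } 0/0=1 .$$

This ratio is finite in every model. If each unit fires with probability in $[\kappa,1-\kappa]$ under $\mathbb P_{\rm u}$, then $\Gamma_M(\mathbf a)\le1/\kappa$ for all $\mathbf a$.

**Definition 3.2 (Bulk).** Let $r,\zeta\in(0,1/4]$. An *$(r,\zeta)$-bulk* of a probability measure $P$ is a measure $\underline P\le P$ of mass at least $1-\zeta$, supported in the ball of radius $1/2$, whose translates by vectors of norm at most $r$ are all at most $3P$.

**Lemma 3.3.** *If $F$ is an $A$-Lipschitz function of a standard Gaussian vector and $0<w\le A$, then*
$$\mathbb P(|F|\le w)\ge c\,(w/A)\min\{\mathbb P(F>0),\mathbb P(F<0)\}.$$

*Proof.* Suppose the minimum is $\mathbb P(F>0)=\Phi(y)$, so that $y\le0$. The Gaussian isoperimetric inequality (Borell, 1975) states that the $\delta$-neighborhood of a set of measure $\Phi(y)$ has measure at least $\Phi(y+\delta)$. Hence $\mathbb P(F>-w)\ge\Phi(y+w/A)$. The claim follows because $\varphi\ge c\,\Phi$ on $(-\infty,1]$. ∎

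## 4 ALGORITHM

**Algorithm overview.** The algorithm is optimistic over pairs of a model and an intervention whose activation ratio is at most $\Gamma\ge1$. It perturbs the optimistic intervention in two ways. *Path rounds* interpolate toward a random intervention, which locates the hidden units that the learner's own choices have switched. *Local rounds* move one coordinate by a heavy-tailed amount, which detects narrow ridges in that coordinate.

Let $\mathcal S=\{(M,\mathbf a):M\in\mathcal M,\ \Gamma_M(\mathbf a)\le\Gamma\}$. Partition the space of coefficients and interventions into cubes of side $\varepsilon=(2NsBT)^{-10}$. Form $\mathcal N$ by taking one point of $\mathcal S$ from each cube that meets it. Set

$$\beta=\log(2T|\mathcal N|)\lesssim1,\qquad \gamma=\min\{1/10,\ (\Lambda\Gamma/T)^{1/3}\}.$$

**Algorithm 1.** For $t=1,\dots,T$:

1. Let $\mathcal C_t$ consist of the pairs in $\mathcal N$ whose loss $\sum_{t'<t}\sum_i\big(X_i(t')-f_i(Z_i(t'))\big)^2$ is within $2\beta$ of the minimum over $\mathcal N$.
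2. Choose $(\hat M_t,\hat{\mathbf a}(t))\in\mathcal C_t$ with the largest predicted mean reward. Draw $i$ uniformly from $[N]$.
3. *Path round, with probability $\gamma$.* Draw $\mathbf a'$ uniformly from $\mathcal A$, and let $\vartheta$ be a standard Gaussian clipped to $[0,1]$. Take $\vartheta\hat{\mathbf a}(t)+(1-\vartheta)\mathbf a'$ and redraw its $i$th coordinate from $U_I$.
4. *Local round, otherwise.* Take $\hat{\mathbf a}(t)$ and move its $i$th coordinate to $b\in I$ with density $\frac{\gamma}{4}(\gamma+|b-\hat a_i(t)|)^{-2}$. This density has mass at most $1/2$. With the remaining probability, leave the coordinate unchanged.
5. Play the resulting $\mathbf a(t)$ and observe $\mathbf X(t)$.

## 5 REGRET GUARANTEE

### 5.1 Regret Upper Bound

We begin with the structural result. It requires no bound on the weights and allows units to be arbitrarily close to each other.

**Theorem 5.1 (Transfer Inequality).** *Let $P$ and $Q$ be probability measures on $\mathbb R^m$ with $(r,\zeta)$-bulks, and let $\Lambda,\Gamma\ge1$. Suppose that for all $w\in(0,1]$ and all affine $u$ with $\|\nabla u\|=1$,*
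$$P(|u|\le w)\ge (w/\Lambda)\min\{P(u>0),P(u<0)\}.$$
*Let $g$ be a network with $k\ge1$ units such that $Q(\pm u_j>0)\le\Gamma P(\pm u_j>0)$ for every $j$ and both signs. Then*
$$\mathbb E_Q[g^2\wedge1]\le(km/r)^C\,\Lambda\Gamma\,\big(\mathbb E_P[g^2]+\zeta\big).$$

For example, let $P$ be a standard Gaussian, let $Q$ be its translate by $\mathbf m$, and let the units have no biases. Then $\Gamma=2$. After rescaling, the factor in the theorem is polynomial in $k$, $m$, $\|\mathbf m\|$, and $\log(1/\zeta)$. In comparison, the density ratio has second moment $e^{\|\mathbf m\|^2}$.

Theorem 5.1 does not apply directly to the bandit problem, for two reasons. The input $a_i$ is noiseless, and the learner may activate true units whose ratio is far above $\Gamma$. The next lemma handles both. Let $\hat{\mathbb P}_t$ be the law of $\mathbf X$ in the model $\hat M_t$ under $\hat{\mathbf a}(t)$.

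**Lemma 5.2 (Cumulative Prediction Error).** *Suppose that $M$ is the true model, $(M,\mathbf a^\circ)\in\mathcal N$, and $\gamma^3=\Lambda\Gamma/T$. With probability at least $1-1/T$, this pair belongs to every $\mathcal C_t$ and*
$$\sum_{t=1}^T\mathrm{TV}\big(\mathbb P_{\hat{\mathbf a}(t)},\hat{\mathbb P}_t\big)\lesssim\sqrt{T\Lambda\Gamma/\gamma}.$$

**Theorem 5.3 (Regret Upper Bound).** *For every $M\in\mathcal M$ and every $\mathbf a^\circ$ with $\Gamma_M(\mathbf a^\circ)\le\Gamma$, Algorithm 1 satisfies*
$$\mathbb E[R_{\mathbf a^\circ}(T)]\le(2NsB\log2T)^C\,(\Lambda\Gamma)^{1/3}\,T^{2/3}.$$

### 5.2 Regret Lower Bounds

**Theorem 5.4 (Minimax Lower Bound).** *Let $\alpha=1$, $s\ge3$, $N\ge C\log T$, and $B\ge C\sqrt{\log T}$. Let $\Gamma\ge16$, $\Lambda\ge C\log^{3/2}T$, and $\Lambda\Gamma\le T$. There is a graph on which every algorithm has*
$$\mathbb E[R(T)]\ge c\,(\Lambda\Gamma)^{1/3}\,T^{2/3}/\sqrt{\log T}$$
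*for some $M\in\mathcal M$ with an optimal intervention satisfying $\Gamma_M(\mathbf a^*)\le\Gamma$.*

When $N$, $s$, and $B$ are polylogarithmic in $T$, the two theorems give the minimax regret $\tilde\Theta((\Lambda\Gamma)^{1/3}T^{2/3})$ in this range.

The last result places the instance of Dong et al. (2021) in the exact class of Yan et al. (2024). It shows that their Theorem 5.9 needs access to the hidden units.

**Proposition 5.5.** *Consider bias-free mechanisms $\sigma(\Theta_2\,\sigma(\Theta_1Z_i))$ with $\alpha=1/2$, weights at most $2$, bounded values, and sub-Gaussian noise. For $L=2$, $d\ge13$, $N=d+2$, and $T\le e^{(d-1)/8}$, every algorithm has regret at least $T/4$ on some instance.*

## 6 CONCLUSION

Neural causal bandits can be learned without observing the hidden units and without overlap between interventional distributions. The cost is set by the firing probabilities of individual units and by the sensitivity of the system. The exponents of $\Lambda$, $\Gamma$, and $T$ are optimal, but the degree of the remaining polynomial is large and has not been optimized. The guarantee is statistical: Algorithm 1 searches an exponentially large set, and it takes $B$, $\Lambda$, and $\Gamma$ as inputs.

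## References

- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Chen, S., Klivans, A., and Meka, R. (2021). Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727.
- Dong, K. and Ma, T. (2023). Toward $L_\infty$-recovery of nonlinear functions. arXiv:2305.00322.
- Dong, K., Yang, J., and Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning. *NeurIPS*.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. (2020). Information theoretic regret bounds for online nonlinear control. arXiv:2006.12466.
- Kalavasis, A., Zadik, I., and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.
- Kassraie, P. and Krause, A. (2022). Neural contextual bandits without regret. *AISTATS*.
- Kleinberg, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*.
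- Lattimore, F., Lattimore, T., and Reid, M. (2016). Causal bandits: Learning good interventions via causal inference. *NeurIPS*.
- Liu, Q., Chung, A., Szepesvári, C., and Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Milli, S., Schmidt, L., Dragan, A., and Hardt, M. (2019). Model reconstruction from model explanations. *Conference on Fairness, Accountability, and Transparency*.
- Sussex, S., Makarova, A., and Krause, A. (2023). Model-based causal Bayesian optimization. arXiv:2211.10257.
- Varici, B., Shanmugam, K., Sattigeri, P., and Tajer, A. (2023). Causal bandits for linear structural equation models. arXiv:2208.12764.
- Xu, K., Bastani, H., Goel, S., and Bastani, O. (2024). Stochastic bandits with ReLU neural networks. arXiv:2405.07331.
- Yan, Z. and Tajer, A. (2024). Linear causal bandits: Unknown graph and soft interventions. arXiv:2411.02383.
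- Yan, Z., Wei, D., Katz-Rogozhnikov, D., Sattigeri, P., and Tajer, A. (2024). Causal bandits with general causal models and interventions. *AISTATS*. arXiv:2403.00233.

# Supplementary Materials

## A Transfer Inequality

In this appendix, $\lesssim$ hides a factor $(2km/\rho)^C$, where $\rho$ is specified in each use. Let $\mathbb B\subset\mathbb R^m$ be the ball of radius $2$. For affine functions, put

$$\|u\|_{\mathbb B}=\max_{\mathbb B}|u|=|u(0)|+2\|\nabla u\|,\qquad \mathrm{dist}(u,u')=\min_\pm\|u\pm u'\|_{\mathbb B}.$$

A network is in *normal form* on a convex set $\mathcal Z\subseteq\mathbb B$ if its units have gradients of norm one and distinct zero sets, each of which meets $\mathcal Z$. Every network agrees on $\mathcal Z$ with one in normal form whose units are multiples of original units. Since $u_+=(-u)_++u$, reversing the sign of a unit changes only the affine part.

### A.1 A Pointwise Bound for One Cluster

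**Lemma A.1.** *Let $g=\ell+\sum_jc_j(u_j)_+$ be in normal form with at most $k$ units, and let $w,\rho\in(0,1]$. Let $\mathcal K$ be a set of units containing $u$, put $v=\nabla u$, and suppose that*
$$\|u_j-u\|_{\mathbb B}\le w/16,\qquad \mathrm{dist}(u_j,u_l)\ge\rho w\qquad(j\in\mathcal K,\ l\notin\mathcal K).\tag{1}$$
*Suppose that a probability measure $\nu$ on $\mathbb B\cap\{|u|\le w\}$ satisfies*
$$\int g(z+h+\xi v)^2\,d\nu(z)\le\mathcal E\qquad\text{for all } h\perp v,\ \|h\|\le\rho,\ |\xi|\le2w.\tag{2}$$
*Let $g_{\mathcal K}=\sum_{j\in\mathcal K}c_j(u_j)_+$. There are $\delta_j\in(0,w]$ such that, on $\mathbb B$,*
$$g_{\mathcal K}^2\wedge1\lesssim(\mathcal E\wedge1)\Big(1+\frac{u^2}{w^2}\Big)\Psi,\qquad \Psi=\mathbf 1\{u\ge-w\}+\sum_{j\in\mathcal K}\frac w{\delta_j}\mathbf 1\{|u_j|\le\delta_j\}.\tag{3}$$

*Proof.* On $\mathbb B$, the function $g_{\mathcal K}$ vanishes where $u<-w$. So (3) always holds with $\mathcal E=\infty$, even when no $\nu$ is given. It remains to prove $g_{\mathcal K}^2\lesssim\mathcal E(1+u^2/w^2)\Psi$.

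**Step 1: Coordinates.** Write $z=(y,\xi)$, where $y$ is the projection of $z$ onto $v^\perp$ and $\xi=u(z)$. For an affine function $\phi$ of $y$, let $\|\phi\|_*=\max_{\|y\|\le3}|\phi(y)|$. Points $(y,0)$ with $\|y\|\le3$ have norm at most $4$. Thus (1) gives, for $j\in\mathcal K$,

$$u_j=\kappa_j(\xi-\tau_j(y)),\qquad \kappa_j\in[1/2,1],\qquad\|\tau_j\|_*\le w/4 .$$

For $j\in\mathcal K$ and $l\ne j$, define $\phi_{jl}(y)=u_l(y,\tau_j(y))$. Then $u_l=\phi_{jl}+\kappa u_j$ for a scalar $\kappa$. Comparing gradients gives $\big||\kappa|-1\big|\le\|\phi_{jl}\|_*/3$. Since $\|u_j\|_{\mathbb B}\le4$, we obtain

$$0<\mathrm{dist}(u_j,u_l)\le3\|\phi_{jl}\|_*.\tag{4}$$

**Step 2: Choosing $m$ parallel lines.** Let $y_0$ be the projection of a sample from $\nu$, plus an independent uniform point of the centered cube of side $\rho/\sqrt m$ in $v^\perp$. Put $\theta=\rho/(100mk^2)$. Let $y_p=y_0+\theta e_p$ for $1\le p<m$, where the $e_p$ are the axes of the cube.

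For each nonzero affine $\phi$,
$$\mathbb P\big(|\phi(y_0)|\le\theta\|\phi\|_*\big)\le24m\theta/\rho .$$
Indeed, if $\|\nabla\phi\|\le\|\phi\|_*/12$, then $|\phi|\ge\|\phi\|_*/2$ on the whole ball of radius $3$. Otherwise some partial derivative exceeds $\|\phi\|_*/(12\sqrt m)$ in absolute value, and we integrate over that coordinate.

By (2), $\mathbb E\int_{-w}^wg(y_p,\xi)^2d\xi\le4w\mathcal E$ for each $p$. A union bound and Markov's inequality therefore give a choice of $y_0$ for which, for all $0\le p<m$,

$$\int_{-w}^wg(y_p,\xi)^2\,d\xi\le8mw\mathcal E,\qquad|\phi_{jl}(y_p)|\ge\tfrac23\theta\|\phi_{jl}\|_*,\tag{5}$$

and the sign of $\phi_{jl}(y_p)$ does not depend on $p$. Here we used $|\phi(y_p)-\phi(y_0)|\le\theta\|\phi\|_*/3$.

**Step 3: An exact decomposition.** Number the units of $\mathcal K$ in increasing order of $\tau_j(y_0)$. For $j,l\in\mathcal K$ we have $\phi_{jl}=\kappa_l(\tau_j-\tau_l)$. So the order is the same on all $m$ lines, and

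$$\tau_{j+1}(y_p)-\tau_j(y_p)\ge\tfrac23\theta\delta_j,\qquad\text{where }\delta_j=\|\tau_{j+1}-\tau_j\|_*\le w/2 .$$

For the last unit, set $\delta_j=w$. Let $\varsigma=\theta\rho w/5$. By (1), (4), and (5), no unit outside $\mathcal K$ changes sign within distance $\varsigma$ of any point $(y_p,\tau_j(y_p))$.

Let $\ell_j^-$ and $\ell_j^+$ be the affine pieces of $g$ just below and just above $(y_p,\tau_j(y_p))$. They do not depend on $p$, and $\ell_j^+-\ell_j^-=c_ju_j$. Hence, at every point of $\mathbb R^m$,

$$g_{\mathcal K}=\sum_{j\in\mathcal K}(\ell_j^+-\ell_j^-)\,\mathbf 1\{\xi>\tau_j(y)\}.\tag{6}$$

If $\delta_j\le\varsigma$, then $\ell_j^+=\ell_{j+1}^-$, and $g$ equals this function between $\tau_j$ and $\tau_{j+1}$ on each line. In this case we pair the two terms of (6) into the *wedge term*

$$\ell_j^+\big(\mathbf 1\{\xi>\tau_j\}-\mathbf 1\{\xi>\tau_{j+1}\}\big).$$

Each unpaired $\ell_j^\pm$ equals $g$ between $\tau_j$ and $\tau_j\pm\theta\varsigma/2$ on each line.

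**Step 4: Bounding the terms.** Suppose that on each line, $g$ equals an affine function $\ell'$ between two affine graphs $\tau$ and $\tau'$. Suppose these segments lie in $[-w,w]$ and have length at least $\eta$. Put $A(y)=\ell'(y,\tau(y))$ and $A'(y)=\ell'(y,\tau'(y))$. The integral of $g^2$ over the $p$th segment is at least $\eta\,(A(y_p)^2+A'(y_p)^2)/6$. By (5) and affine interpolation from the points $y_p$,

$$\|A\|_*^2+\|A'\|_*^2\lesssim\mathcal Ew/\eta .$$

For a wedge term, take $\eta=\frac23\theta\delta_j$. Wherever the term is nonzero, $\xi$ lies between $\tau_j(y)$ and $\tau_{j+1}(y)$. At such a point, $\ell_j^+$ is a convex combination of $A(y)$ and $A'(y)$, and $|u_j|\le\delta_j$. The square of the term is therefore $\lesssim\mathcal E(w/\delta_j)\mathbf 1\{|u_j|\le\delta_j\}$.

For an unpaired term, take $\eta=\theta\varsigma/2\gtrsim w$. Linear extrapolation in $\xi$ bounds its square by $\lesssim\mathcal E(1+\xi^2/w^2)\mathbf 1\{\xi\ge-w\}$. There are at most $2k$ terms, which proves the lemma. ∎

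### A.2 Integrating the Bound

**Lemma A.2.** *Let $A$ be a measure on $\mathbb B$, let $P$ be a probability measure, and let $V$ be a subspace. Suppose that every translate of $A$ by a vector of $V$ of norm at most $r\le1/4$ is at most $24P$.*

*(a) In the setting of Lemma A.1, if the projection of $v$ onto $V$ has norm at least $4w/r$, then $\int\Psi\,dA\le Ck\,P(u\ge w)$.*

*(b) If $V=\mathbb R^m$ and $A$ has mass at least $1/2$, then every affine $\ell$ satisfies $\|\ell\|_{\mathbb B}^2\wedge1\le Cr^{-2}\int(\ell^2\wedge1)\,dA$.*

*Proof.* (a) Choose $e\in V$ with $\langle v,e\rangle=1$ and $\|e\|\le r/(4w)$. By (1), $q_j=\langle\nabla u_j,e\rangle\ge1/2$. On $\mathbb B$, the function $\Psi$ is supported in $\{u\ge-2w\}$. For $\xi\in[3w,4w]$, translation by $\xi e$ maps this set into $\{u\ge w\}$. Thus $A(u\ge-w)\le24P(u\ge w)$, and

$$A(|u_j|\le\delta_j)\le24P\big(u\ge w,\ |u_j-\xi q_j|\le\delta_j\big).$$

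The average of the right side over $\xi$ is at most $96(\delta_j/w)P(u\ge w)$.

(b) If $\|\nabla\ell\|\le\|\ell\|_{\mathbb B}/8$, then $|\ell|\ge\|\ell\|_{\mathbb B}/2$ on $\mathbb B$. Otherwise, averaging over translations along $\nabla\ell$ gives $A(|\ell|\le\delta\|\ell\|_{\mathbb B})\le384\delta/r$. Take $\delta=r/1600$. ∎

### A.3 Proof of Theorem 5.1

Put $g$ in normal form on the unit ball, and set $w=\rho=r/(2000k)$. Join two units when their distance is at most $\rho^2$. In each connected component $\mathcal K$, choose a unit $u$ and its sign so that $p=P(u>0)\le P(u<0)$. Choose the other signs so that (1) holds. Then $g=\ell+\sum_{\mathcal K}g_{\mathcal K}$ on the unit ball, for an affine $\ell$.

Let $S=\{|u|\le w\}$, and let $\nu$ be $\underline P$ conditioned on $S$. The translates in (2) stay in the unit ball, so (2) holds with $\mathcal E=3\mathbb E_P[g^2]/\underline P(S)$. If $\underline P(S)=0$, take $\mathcal E=\infty$. Since $wp/\Lambda\le\underline P(S)+\zeta$, we have

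$$p\,(\mathcal E\wedge1)\lesssim\Lambda(\mathbb E_P[g^2]+\zeta)=:\eta .$$

Lemmas A.1 and A.2(a) now give

$$\int(g_{\mathcal K}^2\wedge1)\,d\underline P\lesssim\eta,\qquad\int(g_{\mathcal K}^2\wedge1)\,d\underline Q\lesssim\Gamma\eta .$$

The first bound, applied to $\ell=g-\sum_{\mathcal K}g_{\mathcal K}$, and Lemma A.2(b) give $\|\ell\|_{\mathbb B}^2\wedge1\lesssim\eta$. Combining this with the second bound and adding the mass of $Q-\underline Q$ proves the theorem. ∎

## B Regret Upper Bound

We may assume $\gamma^3=\Lambda\Gamma/T$, and hence $T\ge1000$. Otherwise Theorem 5.3 follows from $|\mu_{\mathbf a}|\le B$. Set $\zeta=T^{-2}$.

### B.1 Basic Facts

**Means.** Truncating $X_N$ and using Assumption 2.1 shows that, for any two models and interventions, the mean rewards and the laws of $\mathbf X$ satisfy
$$|\mu-\mu'|\lesssim\mathrm{TV}(\mathbb P,\mathbb P')+1/T.\tag{7}$$

**Bulks.** Choose $R\lesssim1$ so that, in every model and under every intervention, the event $\{\|\mathbf X\|\le R/2,\ \|\boldsymbol\epsilon\|\le R\}$ has probability at least $1-\zeta$. The density of $\mathbf X$ is proportional to $\exp(-\|\boldsymbol\epsilon(\mathbf x)\|^2/2)$, where $\epsilon_i(\mathbf x)=x_i-f_i(x_{\mathrm{Pa}(i)},a_i)$. The map $\boldsymbol\epsilon(\cdot)$ has Lipschitz constant $K'\lesssim1$. On the event above, a shift of norm at most $1/(2RK')$ changes the log-density by at most $1$. So $\mathbf X/R$ has an $(r,\zeta)$-bulk with $r=1/(2R^2K')\gtrsim1$. Marginals and mixtures inherit such bulks.

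**Confidence sets.** For a model $M'$ in the net, let $\mathcal L_t$ be its likelihood ratio against $M$ before round $t$. Let $H_t^2$ be the squared Hellinger distance between the two conditional laws of $(\mathbf a(t),\mathbf X(t))$ given the past. Both $\mathcal L_t$ and $\sqrt{\mathcal L_t}\exp(\frac12\sum_{t'<t}H_{t'}^2)$ are nonnegative supermartingales starting at $1$. By the maximal inequality and a union bound, with probability at least $1-1/T$ they stay below $e^\beta$ for all $M'$ and $t$. On this event, the true pair is always in $\mathcal C_t$. Each model in $\mathcal C_t$ has $\mathcal L_t\ge e^{-\beta}$, and therefore

$$\sum_{t'<t}H_{t'}^2\le3\beta.\tag{8}$$

### B.2 Proof of Lemma 5.2

We work on the event above and fix a node $i$. Write its input as $(x,b)$, where $x=X_{\mathrm{Pa}(i)}/R$ and $b=a_i$. Let $\mathcal Z=\{\|x\|\le1\}\times I$ and $b_t=\hat a_i(t)$.

In the true model, let $Q_t$, $Q_{\rm u}$, and $\tilde Q_t$ be the laws of $x$ under $\hat{\mathbf a}(t)$, under $\mathbf a'$, and under $\vartheta\hat{\mathbf a}(t)+(1-\vartheta)\mathbf a'$, respectively. Let $\hat Q_t$ be the law of $x$ under $\hat{\mathbb P}_t$. None of these laws is affected by redrawing $a_i$. Put $P=Q_{\rm u}\otimes U_I$. The atoms of $\vartheta$ at $0$ and $1$ give

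$$\tilde Q_t\ge\tfrac12Q_{\rm u}+\tfrac17Q_t.\tag{9}$$

In round $t$, let $g$ be the difference between $h_i$ and its counterpart in $\hat M_t$, and define

$$e_{i,t}=\int\big(g(x,b_t)^2\wedge1\big)\,d\big(\underline Q_t\wedge\underline{\hat Q}_t\big)(x).$$

Couple the two models maximally, node by node in topological order. On the event that no earlier node disagrees, the law of $x$ is at most $Q_t\wedge\hat Q_t$. Given $x$, node $i$ disagrees with probability at most $|g|\wedge1$. Hence
$$\mathrm{TV}(\mathbb P_{\hat{\mathbf a}(t)},\hat{\mathbb P}_t)\le\sum_i(\sqrt{e_{i,t}}+2\zeta).$$
By the Cauchy–Schwarz inequality, it suffices to prove $\sum_te_{i,t}\lesssim\Lambda\Gamma/\gamma$.

**Step 1: What the data imply.** Suppose the input of node $i$ has densities $p$ and $\hat p$ in the two models, with respect to a common measure. The squared Hellinger distance between the laws of $(Z_i,X_i)$ is

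$$\int\Big(p+\hat p-2\sqrt{p\hat p}\,e^{-(f_i-\hat f_i)^2/8}\Big)\ge\int p\,\Big(1-e^{-(f_i-\hat f_i)^2/8}\Big).$$

On $\mathcal Z$ we have $|g|\lesssim1$ and $|f_i-\hat f_i|\ge\alpha|g|$. So (8) and the sampling rule give

$$\sum_{t'<t}\int_{\mathcal Z}g^2\Big[\gamma\,\tilde Q_{t'}(dx)+\frac{\gamma\,Q_{t'}(dx)}{(\gamma+|b-b_{t'}|)^2}\Big]db\lesssim1.\tag{10}$$

Let $\hat P$ be the counterpart of $P$ in $\hat M_t$. Each round uses a uniform intervention with probability at least $\gamma/2$, so (8) also gives $H^2(P,\hat P)\lesssim1/(\gamma t)$. Every event $F$ satisfies $\hat P(F)\le2P(F)+2H^2(P,\hat P)$. Since $(\hat M_t,\hat{\mathbf a}(t))\in\mathcal S$, every unit $u$ of $\hat M_t$ at node $i$, with either sign, satisfies

$$\hat Q_t\big(u(x,b_t)>0\big)\lesssim\Gamma\Big(P(u>0)+\frac1{\gamma t}\Big).\tag{11}$$

**Step 2: Clusters at all scales.** Assume $b_t\ge0$. The other case is its mirror image. Call $\{\|x\|\le1,\ b=b_t\}$ the *slice*, and call $\{\|x\|\le1,\ -\frac34\le b\le-\frac12\}$ the *anchor*.

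Put $g$ in normal form on $\mathcal Z$. It has at most $k=2s$ units, and $|c_j|\lesssim1$. Let $\lambda_j<3$ be the maximum of $|u_j|$ on the slice, and set $\rho=r/(2000k)$. Join $j$ and $l$ when

$$\mathrm{dist}(u_j,u_l)\le2\rho^2\max\{\lambda_j,\lambda_l\}.$$

Since $|\lambda_j-\lambda_l|\le\mathrm{dist}(u_j,u_l)$, the scales within a connected component differ by a factor of at most $2$. In each component $\mathcal K$, choose a unit $u$. Denote its scale by $\lambda$ and its gradient by $v=(v_x,v_b)$, so that $\|v_x\|\le\lambda$. Put $w=\rho\lambda$. The component has diameter at most $4k\rho^2\lambda\le w/16$, and its distance from every other unit is at least $\rho w$.

Call $\mathcal K$ *coarse* if $\lambda>1/10$, and choose the sign of $u$ so that $P(u>0)\le1/2$. Otherwise call $\mathcal K$ *fine*, and choose the sign so that $v_b>0$. Choose the remaining signs so that (1) holds, and write $g=\ell+\sum_{\mathcal K}g_{\mathcal K}$.

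For a fine cluster we have $v_b\ge0.99$. Hence, when $\|x\|\le1$,

$$u<-w\ \text{ if }b<b_t-2\lambda,\qquad u>w\ \text{ if }b>b_t+2\lambda.\tag{12}$$

In particular, fine clusters vanish on the anchor. Clusters with $\lambda\le\gamma$ satisfy $g_{\mathcal K}^2\lesssim\gamma^2$ on the slice. They contribute $\lesssim\gamma^2T=\Lambda\Gamma/\gamma$ over all rounds. If $u<-w$ on both the slice and the anchor, then $g_{\mathcal K}$ vanishes on both. From now on we consider only the remaining clusters.

Let $\mathcal J$ be the family of intervals $I\cap[(l-1)2^{-j},(l+1)2^{-j}]$, for integers $j,l$ with $\gamma\le2^{-j}\le1$ and $|l|\le2^j$. It contains $I$, its members have length at least $\gamma$, and $\sum_{J\in\mathcal J}|J|\lesssim1$. For a coarse cluster take $J=I$. For a fine cluster take $J\in\mathcal J$ that contains $I\cap[b_t-3\lambda,b_t+3\lambda]$ and has length at most $24\lambda$. In both cases $|J|$ is comparable to $\lambda$. Define

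$$\psi_{t'}(u,J)=\mathbf 1\{b_{t'}\in J\}\,(Q_{t'}\otimes U_J)(u>0).$$

**Step 3: Data near the zero set of $u$.** We show that (3) holds with

$$\mathcal E\wedge1\lesssim\Lambda\Big/\Big(1+\gamma t\,P(u>0,\ b\in J)+\frac\gamma{|J|}\sum_{t'<t}\psi_{t'}(u,J)\Big).\tag{13}$$

Define a measure of mass at most $2T$ by

$$\bar Q=\gamma\sum_{t'<t}\tilde Q_{t'}\ \ \text{(coarse)},\qquad\bar Q=\gamma(t-1)|J|\,Q_{\rm u}+\frac\gamma{|J|}\sum_{t'<t:\,b_{t'}\in J}Q_{t'}\ \ \text{(fine)}.$$

Let $J^+$ be the set of points of $I$ within $\lambda$ of $J$. By (9), (10), and $\lambda>\gamma$,

$$\frac1{|J|}\int_{\|x\|\le1}\int_{J^+}g^2\,db\,d\bar Q\lesssim1.\tag{14}$$

Let $Q'$ be any of the probability laws that make up $\bar Q$. Then $(Q'\otimes U_J)(u<0)\ge c$. This follows from (9) and the choice of sign in the coarse case, and from (12) in the fine case. Uniform variables and $\vartheta$ are Lipschitz images of Gaussians. By Assumption 2.2, under $Q'\otimes U_J$ the value of $u$ is thus a function of a standard Gaussian vector with Lipschitz constant $\lesssim\Lambda\lambda$. With $S=\{|u|\le w\}$, Lemma 3.3 gives

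$$(Q'\otimes U_J)(S)\gtrsim(Q'\otimes U_J)(u>0)/\Lambda .$$

Let $\mathfrak m$ be $\bar Q\otimes U_J$ with each $Q'$ replaced by its bulk. This removes mass at most $2T\zeta\le1/2$. Summing the last display and using (9), we find that $1/(1+\mathfrak m(S))$ is $\lesssim$ the right side of (13). It remains to verify (2) with $\mathcal E\lesssim1/\mathfrak m(S)$ when $\mathfrak m(S)>0$.

A vector $h\perp v$ has $|h_b|\le\|h\|\|v_x\|$. So the translations in (2) move $b$ by at most $3w$, and they move $x$ by at most $7\rho$. We must keep $b$ inside $I$. There are two cases.

*Case $\|v_x\|\ge\lambda/100$.* Restrict $\mathfrak m$ to the heavier of $S\cap\{b\ge0\}$ and $S\cap\{b<0\}$. Translate it by $\pm3w\,(-v_bv_x/\|v_x\|^2,\,1)$, with the sign that moves $b$ away from the nearer endpoint of $I$. This vector is orthogonal to $v$ and moves $x$ by at most $300\rho$. Normalize the result to obtain $\nu$.

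*Case $\|v_x\|<\lambda/100$.* Here $|v_b|\ge0.99$, and $|u|\ge0.98\lambda$ on the slice. The coordinate $b$ varies by less than $0.025\lambda$ on $S\cap\{\|x\|\le1\}$. Suppose this set had a point with $|b|>1-3w$. It would then lie entirely in $\{b>1-0.03\lambda\}$ or entirely in $\{b<-1+0.03\lambda\}$. The slice, the anchor, and more than half of $P$ would all lie on the same side of it. By the choice of sign, and by (12) in the fine case, this is the side where $u<-w$. Such clusters were excluded in Step 2. So we may take $\nu$ to be $\mathfrak m$ conditioned on $S$.

In both cases, the translates in (2) are supported in $\{\|x\|\le1\}\times J^+$, and $x$ has moved by less than $r$ in total. The bulk property and (14) give $\mathcal E\lesssim1/\mathfrak m(S)$. This proves (13).

**Step 4: Clusters on the slice.** On the slice, $u^2/w^2\le\rho^{-2}\lesssim1$. For $Q\in\{Q_t,\hat Q_t\}$ we have

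$$\int\Psi(x,b_t)\,d\underline Q\lesssim Q\big(u(x,b_t)\ge w\big).\tag{15}$$

If $\|v_x\|\ge\lambda/100$, this is Lemma A.2(a) with $V$ the $x$-space. Otherwise $|u|>2w$ on the slice, so $\Psi=\mathbf 1\{u\ge w\}$ there. The contribution of $\mathcal K$ to $e_{i,t}$ is thus $\lesssim$ the product of the right sides of (13) and (15), with either choice of $Q$. There are three possibilities.

*(i) The unit $u$ belongs to the true model.* If $u(x,b_t)\ge w$, then $u(x,b)>0$ for $b\in(b_t-w,b_t]\subset J$. So (15) with $Q=Q_t$ is $\lesssim\psi_t(u,J)$. With $y_t=\gamma\psi_t(u,J)/|J|\le1$, the contribution is

$$\lesssim\frac{\Lambda|J|}{\gamma}\cdot\frac{y_t}{1+\sum_{t'<t}y_{t'}}.\tag{16}$$

For fixed $u$ and $J$, the last fraction sums over $t$ to at most $2\log(1+T)$. The true model has at most $2s$ signed units at node $i$, and they do not change with $t$. Summing over them and over $J\in\mathcal J$ gives a total $\lesssim\Lambda/\gamma$.

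*(ii) The unit belongs to $\hat M_t$, the cluster is fine, and $b_t+3\lambda\le1$.* By (12), $\psi_{t'}(u,J)\ge c$ whenever $b_{t'}\in J$. So (16) holds with $y_t=\gamma\mathbf 1\{b_t\in J\}/|J|$, which does not depend on $u$. The total is again $\lesssim\Lambda/\gamma$.

*(iii) The unit belongs to $\hat M_t$, and (ii) does not apply.* Either $J=I$, or the cluster is fine and $J\supseteq[b_t-3\lambda,1]$. In both situations $P(u>0,\ b\in J)\ge P(u>0)-\zeta$, using (12) in the second. Take $Q=\hat Q_t$. By (11) and (13), the contribution is

$$\lesssim\frac{\Lambda\Gamma\big(P(u>0)+1/(\gamma t)\big)}{1+\gamma tP(u>0)}=\frac{\Lambda\Gamma}{\gamma t}.$$

The total over all rounds is $\lesssim\Lambda\Gamma/\gamma$.

**Step 5: The affine part.** Let $A=\underline Q_{\rm u}\otimes U_{[-3/4,-1/2]}$, which is supported on the anchor. Its translates by vectors of norm at most $r$ are at most $24P$. By (9) and (10), $\int(g^2\wedge1)\,dA\lesssim1/(\gamma t)$.

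Only coarse clusters can be nonzero on the anchor, and for them $u^2/w^2\lesssim1$ on $\mathcal Z$. Lemma A.2(a) and (13) give

$$\int(g_{\mathcal K}^2\wedge1)\,dA\lesssim\frac{\Lambda P(u>0)}{1+\gamma tP(u>0)}\le\frac\Lambda{\gamma t}.$$

Lemma A.2(b), applied to $\ell=g-\sum_{\mathcal K}g_{\mathcal K}$, yields $\|\ell\|_{\mathbb B}^2\wedge1\lesssim\Lambda/(\gamma t)$. Together with Steps 2 and 4, this gives $\sum_te_{i,t}\lesssim\Lambda\Gamma/\gamma$. ∎

### B.3 Proof of Theorem 5.3

Replace $(M,\mathbf a^\circ)$ by the member of $\mathcal N$ in the same cube. Each mechanism changes by at most $3sB\varepsilon(1+\|Z_i\|_1)$. The Kullback–Leibler divergence in one round is $\frac12\sum_i\mathbb E(f_i-f_i')^2$. By the chain rule and Pinsker's inequality, the law of the entire history changes by at most $1/T$ in total variation. By (7), every mean reward, including that of the comparator, changes by $\lesssim1/T$. The expected regret thus changes by $\lesssim1$, and we may assume $(M,\mathbf a^\circ)\in\mathcal N$.

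The same divergence formula and (7) give $|\mu_{\mathbf a}-\mu_{\mathbf a'}|\lesssim\|\mathbf a-\mathbf a'\|+1/T$. Moreover,
$$\mathbb E\|\mathbf a(t)-\hat{\mathbf a}(t)\|\le2\sqrt N\gamma+\gamma\log(1+2/\gamma)\lesssim\gamma .$$
So the perturbations cost $\lesssim\gamma T$ in total.

On the event of Lemma 5.2, the predicted reward of the chosen pair is at least $\mu_{\mathbf a^\circ}$. By (7),
$$\mu_{\mathbf a^\circ}-\mu_{\hat{\mathbf a}(t)}\lesssim\mathrm{TV}(\mathbb P_{\hat{\mathbf a}(t)},\hat{\mathbb P}_t)+1/T .$$
The complementary event contributes $\lesssim1$. Therefore

$$\mathbb E[R_{\mathbf a^\circ}(T)]\lesssim\gamma T+\sqrt{T\Lambda\Gamma/\gamma}=2(\Lambda\Gamma)^{1/3}T^{2/3}.\qquad∎$$

## C Regret Lower Bounds

**Proof Sketch:** A chain of amplifiers creates two separated modes. One has probability about $1/\Gamma$, and the region between them has probability about $1/(\Lambda\Gamma)$. A small bonus is hidden in that region. Collecting it requires an unknown direction, and only costly interventions provide information about that direction.

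### C.1 Proof of Theorem 5.4

Let $D=C_0\sqrt{\log T}$ for a large constant $C_0$. We call an event *negligible* if its probability is at most $T^{-2}$. This covers any union of $O(\log T)$ Gaussian or sub-Gaussian deviations of size $D/2$. Set

$$n=\lceil100D^2\rceil,\qquad L_0=\lfloor\log_2(\Lambda/4D)\rfloor,\qquad\delta=10D\,2^{-L_0}.$$

The condition on $\Lambda$ gives $\delta\le80D^2/\Lambda\le1/D$.

**Step 1: The instances.** Let $\mathrm{cl}(y;p,q)$ clip $y$ to $[p,q]$, and let $\mathrm{hat}(y)=(1-|y|)_+$. These are networks with two and three units. For $\mathbf v\in\{\pm1\}^n$, define the model $M_{\mathbf v}$ by

$$
\begin{aligned}
V_j&=a_j+\epsilon'_j\quad(j\le n),\\
Y_0&=-\eta-D\,\mathrm{cl}(2a_0;0,1)+\epsilon_0,\\
Y_l&=\mathrm{cl}(2Y_{l-1};-10D,10D)+\epsilon_l\quad(1\le l\le L_0),\\
X_N&=-Y_0/D+\Delta\,\mathrm{hat}\big((W+Y_{L_0})/D\big)+\epsilon_N,
\end{aligned}
$$

where $W=\langle\mathbf v,\mathbf V\rangle/\sqrt n$. Any remaining nodes are isolated. The parameters $\eta\in[0,D]$ and $\Delta\le1/D$ are chosen below. The null model $M_0$ omits the hat term. Assumption 2.1 holds with $B=CD$. Since $Y_l$ is $4D2^l$-Lipschitz, Assumption 2.2 holds as well.

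**Step 2: The chain.** The variable $G=Y_0+\sum_{l=1}^{L_0}2^{-l}\epsilon_l$ is Gaussian with variance $\varsigma^2\in[1,4/3]$. Outside a negligible event, all $|\epsilon_l|\le D$, and then

$$|G|>\delta\quad\Longrightarrow\quad|Y_{L_0}|\ge9D\ \text{ and }\ Y_{L_0}\text{ has the sign of }G.\tag{17}$$

Indeed, if the clipping never acts, then $Y_{L_0}=2^{L_0}G$. If it first acts at step $l$, then $|Y_{l-1}|>5D$ and $|2^{l-1}G-Y_{l-1}|\le D$. It then acts with the same sign at every later step.

Define $x$ by $1-\Phi(x)=4/\Gamma$, and put $\eta=\varsigma x-\delta$. Then $0.6\le x\le\sqrt{2\log T}$, so $\delta\le\eta\le D$. Using $\varphi(x)\le(1+x)(1-\Phi(x))$, we obtain under every intervention

$$\mathbb P(|G|\le\delta)\le2\delta e^{2x\delta}\varphi(x)\le q:=\frac{C_1D^3}{\Lambda\Gamma},$$

where $C_1\ge1$ is an absolute constant. If $a_0\ge1/4$, this event is negligible. The conditions on $\Lambda$ and $\Gamma$ give $q\le1/8$ and $qT\ge D^3$. Set $\Delta=(qT)^{-1/3}\le1/D$.

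**Step 3: The activation ratio.** Lowering $\mathrm{cl}(2a_0;0,1)$ by $y$ loses $y$ in the first reward term. It changes the law of the chain by at most $Dy$ in total variation, so it gains at most $\Delta Dy\le y$ in the second. Hence some optimal intervention has $a_0=1$.

Under $\mathbb P_{\rm u}$, we have $a_0>1/2$ with probability $1/4$. The states of all units in the chain then have the same law as under $a_0=1$, so their ratios are at most $4$.

With probability $1/2$ we have $a_0\le0$, and then $\mathbb P(G>\delta)=4/\Gamma$. Also, $|W|>D$ is negligible under $\mathbb P_{\rm u}$. By (17), all three units of the reward node are positive with probability at least $1/\Gamma$. They are all negative with probability at least $1/8$, since $G\ge-\delta$ is negligible when $a_0>1/2$. So the activation ratio is at most $\Gamma$ in every instance.

**Step 4: Information.** Call a round *costly* if $a_0<1/4$. Under $M_0$, each costly round has regret at least $1/2$. Let $T_0$ be their expected number under $M_0$. If $T_0\ge1/(8q\Delta^2)$, the regret in $M_0$ is at least $\Delta T/16$. Assume otherwise.

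Draw $\mathbf v$ uniformly. Under $M_0$ it is independent of the history, so $|W|>D$ is negligible in each round. When $|W|\le D$, the hat term is nonzero only if $|Y_{L_0}|\le2D$. By Step 2 and the chain rule, the laws of the histories satisfy

$$\mathbb E_{\mathbf v}\,\mathrm{KL}(M_0\,\|\,M_{\mathbf v})\le\tfrac12\Delta^2(qT_0+C/T)\le1/8 .$$

By Pinsker's inequality, their average total variation distance is at most $1/4$.

Call a round a *miss* if $|\sum_{j=1}^nv_ja_j|\le D\sqrt n$. Under $M_0$, each round is a miss outside a negligible event. Hence some $M_{\mathbf v}$ has at least $T/2$ misses in expectation. In a miss, $|W|>2D$ is negligible, so by (17) the hat has mean at most $1/4$.

In contrast, take $a_0=1$ and $a_j=10Dv_j/\sqrt n$. Outside a negligible event, $W+Y_{L_0}$ then equals a centered Gaussian of variance $2$, so the hat has mean at least $1/2$. Each miss therefore costs at least $\Delta/4$, and the regret in $M_{\mathbf v}$ is at least $\Delta T/8$.

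In both cases the regret is at least $\Delta T/16\ge c\,(\Lambda\Gamma)^{1/3}T^{2/3}/D$. ∎

### C.2 Proof of Proposition 5.5

Let $n=d-1$, and let the root $X_0$ be a uniform sign. Give it $d$ noiseless children,

$$V_0=\sigma\big(2\sigma(X_0)+2\sigma(-X_0)\big)=1,\qquad V_j=\sigma\big(-2\sigma(-a_j)\big)=a_j\quad(1\le j\le n).$$

For $\mathbf v\in\{\pm1\}^n$, put $y=\frac1n\sum_{j=1}^nv_jV_j-\frac12V_0$. The reward is $\sigma\big(\frac43\sigma(y)+\frac23\sigma(-y)\big)=y_+$ plus standard Gaussian noise, and its optimal mean is $1/2$.

Compare these models with the one whose mean reward is zero. For uniform $\mathbf v$ and any fixed intervention, Hoeffding's inequality gives $\mathbb P(y>0)\le e^{-n/8}\le1/4$. The average divergence between the histories is thus at most $Te^{-n/8}/8\le1/8$, and the average total variation distance is at most $1/4$. So for some $\mathbf v$, at least $T/2$ rounds have $y\le0$ in expectation. Each of them has regret $1/2$. ∎
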